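# Nonquadratic Couplings in Alternating Proximal Algorithms. A Sharp Smoothness Threshold and Periodic Orbits

Claude

*Autonomous unpublished manuscript*

Attouch, Bolte, Redont and Soubeyran proved the weak convergence, in Hilbert spaces, of the algorithm

$$\begin{cases} x_{k}=\operatorname{argmin}_\xi\{f(\xi)+\Phi(A\xi-By_{k-1})+\frac{\alpha}{2}\|\xi-x_{k-1}\|^2\}\\ y_{k}=\operatorname{argmin}_\eta\{g(\eta)+\Phi(Ax_{k}-B\eta)+\frac{\nu}{2}\|\eta-y_{k-1}\|^2\}\end{cases}$$

and of its analogue for maximal monotone operators, for solvable problems with a convex *quadratic* coupling $\Phi$. We examine how far this hypothesis can be relaxed.

For maximal monotone operators, we show in two settings that it cannot be relaxed at all. Whatever $\alpha,\nu>0$ are, every nonquadratic convex $\Phi$ has a nonconstant periodic orbit, for suitable Lipschitz and strongly monotone operators. In the first setting, $\nabla\Phi$ is locally Lipschitz, $\operatorname{ran}A\cap\operatorname{ran}B$ is dense, and both kernels have dimension at least two. In the second, $A=B=I$ in dimension at least three, and $\Phi$ is $C^2$ and strongly convex with bounded Hessian.

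For convex functions $f,g$, there is an exact threshold. Consider the strongly convex $\Phi$ whose Hessian is bounded and has a given concave modulus of continuity $\omega$. Weak convergence holds for all solvable problems with such couplings if and only if $\int_0^1\omega(t)^2\,dt/t<+\infty$. In $\ell^2$, Huber's function of a single scalar difference already allows unbounded iterates.

*Keywords:* Alternating minimization, proximal algorithm, weak coupling, costs to move, monotone inclusions, periodic orbits

*Mathematics Subject Classification:* 65K05, 47H05, 49M27, 90C25

## 1. Introduction

### 1.1. Problem statement.

Our standing assumptions are

$$(\mathcal H)\ \begin{cases}\text{- } \mathcal X,\mathcal Y,\mathcal Z \text{ are real Hilbert spaces, } A\in L(\mathcal X,\mathcal Z),\ B\in L(\mathcal Y,\mathcal Z);\\ \text{- } \Phi:\mathcal Z\to\mathbb R \text{ is convex and differentiable, and } \nabla\Phi \text{ is locally Lipschitz;}\\ \text{- } \alpha,\nu \text{ are positive numbers.}\end{cases}$$

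Given maximal monotone operators $S$ on $\mathcal X$ and $T$ on $\mathcal Y$, consider the system

$$S(x)+A^*\nabla\Phi(Ax-By)\ni0,\qquad T(y)-B^*\nabla\Phi(Ax-By)\ni 0\tag{1}$$

and the alternating algorithm

$$(\mathcal A)\quad\begin{cases}S(x_k)+A^*\nabla\Phi(Ax_k-By_{k-1})+\alpha(x_k-x_{k-1})\ni0\\ T(y_k)-B^*\nabla\Phi(Ax_k-By_k)+\nu(y_k-y_{k-1})\ni0.\end{cases}$$

By Minty's theorem, each $(x_0,y_0)$ generates exactly one sequence. In the *variational case*, $S=\partial f$ and $T=\partial g$ with $f,g$ closed, convex and proper. Then $(\mathcal A)$ is the algorithm of the abstract, and (1) describes the minimum points of

$$L(x,y)=f(x)+g(y)+\Phi(Ax-By).$$

Call $\Phi$ *quadratic* if $\nabla\Phi$ is affine. Attouch, Bolte, Redont and Soubeyran [2, Theorems 2.1 and 2.2] proved that *if $\Phi$ is quadratic and (1) has a solution, then every sequence generated by $(\mathcal A)$ converges weakly to a solution.* To reduce this statement to theirs, rescale the norms and absorb the linear part of $\Phi$ into $S$ and $T$.

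They also remark [2, Section 4.2] that more realistic switching costs would not be quadratic. One might hope that smoothness of $\Phi$ is enough, at least when the costs to move $\alpha,\nu$ are large. We show that it is not.

### 1.2. Earlier work.

The coupling $\|x-y\|^2$ without costs to move was treated by Acker and Prestel [1], and for monotone operators by Bauschke, Combettes and Reich [6].

Attouch, Briceño-Arias and Combettes [4] stressed that alternating methods were confined to linear coupling operators. They obtained weak convergence for cocoercive couplings, which include (1) when $\nabla\Phi$ is Lipschitz, by passing to a parallel forward-backward method.

For alternating methods, convergence of the iterates is known in finite dimension for certain Bregman couplings [5], and for bounded sequences under the Kurdyka–Łojasiewicz inequality [3]. Rates for the values are given in [8, 12]. The closest counterexample we know is due to Bolte and Pauwels [9]. It is a smooth convex function in the plane for which exact alternating minimization, without costs to move, does not converge.

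Our counterexamples keep the costs to move, with arbitrary coefficients, and the coupling is given in advance.

### 1.3. Description of the results.

Section 2 deals with the variational case. The theorem of [2] extends to uniformly elliptic couplings with a square-Dini Hessian (Theorem 2.1), and the condition on the modulus is optimal (Theorem 2.2 and Corollary 2.4).

Section 3 deals with maximal monotone operators. In the two settings of the abstract, convergence for all operators *characterizes* the quadratic couplings (Theorems 3.1 and 3.2). Section 4 specializes the results to domain decomposition.

All the counterexamples have the same source. The two players do not feel the same force, since

$$\nabla\Phi(Ax_k-By_{k-1})-\nabla\Phi(Ax_k-By_k)=G_kB(y_k-y_{k-1}),\tag{2}$$

where, for smooth $\Phi$, $G_k$ is an average of Hessians. A constant $G_k$ acts as one more cost to move. A variable $G_k$ can be modulated by the trajectory so as to feed energy into the system.

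We first prescribe an orbit and then interpolate operators or functions along it. This is a familiar device; see [9, 14, 15]. Convex gradient trajectories that visit infinitely many orthogonal directions go back to Baillon [7] and Güler [11].

## 2. The variational case.

In this section we rescale the norms of $\mathcal X$ and $\mathcal Y$ so that $\alpha=\nu=1$. This affects none of the statements.

A *modulus* is a nondecreasing concave function $\omega:(0,+\infty)\to(0,+\infty)$, extended by $\omega(0)=0$. Positive constants are allowed. Note that $\omega(t)/t$ is nonincreasing. We use the two conditions

$$(\mathcal D)\quad \int_0^1\frac{\omega(t)^2}{t}\,dt<+\infty,$$

$$(\mathcal E)\quad \Phi\in C^2\ \text{ and }\ \mu I\le\nabla^2\Phi\le\Lambda I\ \text{ for some constants } \Lambda\ge\mu>0.$$

### 2.1. Convergence under a square-Dini condition.

**Theorem 2.1.** *Assume $(\mathcal H)$, $(\mathcal E)$ and $\|\nabla^2\Phi(z)-\nabla^2\Phi(z')\|\le\omega(\|z-z'\|)$ for all $z,z'$, where the modulus $\omega$ satisfies $(\mathcal D)$. Let $f,g$ be closed, convex and proper, and let $L$ have a minimum point. Then every sequence generated by $(\mathcal A)$ converges weakly to a minimum point of $L$, and $\sum_{k\ge1}(L(x_k,y_k)-\min L)<+\infty$.*

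**Proof.** We combine the Lyapunov function of [2] with a quasi-Fejér argument (see [10]). Fix a minimum point $(\bar x,\bar y)$ and put $\bar z=A\bar x-B\bar y$. By (1) and $(\mathcal E)$,

$$L(x,y)-\min L\ge\tfrac\mu2\|Ax-By-\bar z\|^2.\tag{3}$$

In particular, $\bar z$ and $G=\nabla^2\Phi(\bar z)$ do not depend on the minimum point. Set

$$r_k=L(x_k,y_k)-\min L,\qquad D_k^2=\|x_k-x_{k-1}\|^2+\|y_k-y_{k-1}\|^2,$$

$$V_k=\|x_k-\bar x\|^2+\|y_k-\bar y\|^2+\langle GB(y_k-\bar y),B(y_k-\bar y)\rangle .$$

Let $k\ge2$. The definition of the two steps gives

$$r_k+\tfrac12D_k^2\le r_{k-1},\qquad L(x_k,y_{k-1})-\min L\le r_{k-1}.$$

If some $r_k$ vanishes, the sequence is stationary from then on. So assume $r_k>0$ for all $k$.

By (3), both $w_k=Ax_k-By_k$ and $Ax_k-By_{k-1}$ lie within $\sqrt{2r_{k-1}/\mu}$ of $\bar z$. Hence (2) holds with

$$\|G_k\|\le\Lambda,\qquad\|G_k-G\|\le\theta_k:=\omega\big(\sqrt{2r_{k-1}/\mu}\big).$$

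Adding the subgradient inequalities for $f$ at $x_k$, $g$ at $y_k$ and $\Phi$ at $w_k$, we get

$$r_k\le-\langle x_k-x_{k-1},x_k-\bar x\rangle-\langle y_k-y_{k-1},y_k-\bar y\rangle-\langle G_kB(y_k-y_{k-1}),A(x_k-\bar x)\rangle .$$

Substitute $A(x_k-\bar x)=B(y_k-\bar y)+(w_k-\bar z)$, and use the convexity of the quadratic form defining $V_k$. With $C$ denoting constants independent of $k$,

$$\begin{aligned}r_k+\tfrac12(V_k-V_{k-1})&\le C\theta_kD_k\big(\sqrt{V_{k-1}}+D_k\big)+CD_k\sqrt{r_{k-1}}\\&\le\tfrac12r_{k-1}+C\frac{\theta_k^2D_k^2}{r_{k-1}}V_{k-1}+CD_k^2 .\end{aligned}$$

Therefore

$$V_k+r_k\le(1+C\varepsilon_k)V_{k-1}+C(r_{k-1}-r_k),\qquad \varepsilon_k=\theta_k^2\,\frac{r_{k-1}-r_k}{r_{k-1}}.\tag{4}$$

For $r$ in the upper half of the interval $[r_k,r_{k-1}]$, we have $\theta_k\le\omega(2\sqrt{r/\mu})$ and $1/r_{k-1}\le1/r$. Thus

$$\sum_{k\ge2}\varepsilon_k\le2\int_0^{r_1}\omega\big(2\sqrt{r/\mu}\big)^2\,\frac{dr}r<+\infty .$$

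It follows from (4) that $V_k$ converges and $\sum r_k<+\infty$. By weak lower semicontinuity, every weak cluster point minimizes $L$. Moreover, $\sqrt{V_k}$ is the distance to $(\bar x,\bar y)$ in a fixed equivalent Hilbert norm, and it converges for every minimum point $(\bar x,\bar y)$. These are the two hypotheses of Opial's lemma [13], which gives the weak convergence. ∎

### 2.2. Unbounded sequences.

**Theorem 2.2.** *Assume $(\mathcal H)$, with $\ker A$ and $\ker B$ infinite dimensional. Suppose that there are $z_0\in\operatorname{ran}A+\operatorname{ran}B$, $\zeta\in\operatorname{ran}A\cap\operatorname{ran}B$ and a modulus $\omega$ violating $(\mathcal D)$ such that, for all small $t>0$,*

$$\big|\langle\nabla\Phi(z_0+t\zeta)+\nabla\Phi(z_0-t\zeta)-2\nabla\Phi(z_0),\zeta\rangle\big|\ge t\,\omega(t).\tag{5}$$

*Then there are Lipschitz convex functions $f,g$ such that $L$ has a minimum point and some sequence generated by $(\mathcal A)$ satisfies $\|x_k\|\to+\infty$.*

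Each player will move along a polygon of the following kind. Let $(e_j)_{j\ge0}$ be an orthonormal sequence in a Hilbert space $H$, and let $H'$ be its orthogonal complement. Given integers $n_j\ge1$, numbers $\kappa_j>0$ and vectors $d_j',b_j'\in H'$, put

$$\lambda_j=n_j\kappa_j,\qquad d_j=d_j'+\kappa_j(e_j+e_{j+1}),\qquad b_j=b_j'+\kappa_j(e_j+e_{j+1}),$$

$$X_j=\sum_{l<j}n_ld_l,\qquad X_j'=\sum_{l<j}n_ld_l',\qquad\lambda_{-1}=0.$$

**Lemma 2.3.** *Suppose that, for all $i\ge j\ge0$,*

$$\kappa_{j+1}\le\frac{\kappa_j}{10},\quad \kappa_{j+1}\lambda_{j+1}\le\frac{\kappa_j\lambda_j}2,\quad \|d_j'\|,\|b_j'\|\le\frac{\kappa_j}2,\quad\|X_i'\|\le\frac{\lambda_j}2.\tag{6}$$

*Define*

$$F_j=\sum_{l\ge j}n_l\langle b_l,d_l\rangle,\qquad \ell_j(x)=F_j-\langle b_j,x-X_j\rangle,\qquad F=\max\big(0,\sup_j\ell_j\big).$$

*Then $F$ is convex and Lipschitz, $F(X_j)\to0$, and $-b_j\in\partial F(x)$ for all $x\in[X_j,X_{j+1}]$. Moreover,*

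$$\ell_j(0)\le5\kappa_j\lambda_j+\kappa_j\lambda_{j-1}.\tag{7}$$

**Proof.** We have $\langle b_l,d_l\rangle\ge\frac74\kappa_l^2$ and $|\langle b_j,d_l\rangle|\le\frac94\kappa_j\kappa_l$. Hence $0<F_j\le\frac92\kappa_j\lambda_j$, which tends to $0$.

We claim that $\ell_j(X_i)\le F_i$ for all $i,j$. For $i=j$ and $i=j+1$, equality holds. For $i<j$,

$$F_i-\ell_j(X_i)=\sum_{i\le l<j}n_l\langle b_l-b_j,d_l\rangle\ge0,$$

since $\kappa_j\le\kappa_l/10$. For $i>j+1$,

$$\begin{aligned}\ell_j(X_i)&=F_{j+1}-\kappa_j\lambda_{j+1}-\langle b_j',X_i'-X_{j+1}'\rangle\\&\le\tfrac92\kappa_{j+1}\lambda_{j+1}-\tfrac12\kappa_j\lambda_{j+1}\le0 .\end{aligned}$$

This proves the claim, so $F(X_i)=F_i$. As the $b_j$ are bounded, $F$ is finite and Lipschitz. The affine minorant $\ell_j$ agrees with $F$ at $X_j$ and $X_{j+1}$, hence on the segment between them. Finally, $\ell_j(0)=F_j+\kappa_j\lambda_{j-1}+\langle b_j',X_j'\rangle$, which gives (7). ∎

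**Proof of Theorem 2.2.** Put $q(t)=\nabla\Phi(z_0+t\zeta)-\nabla\Phi(z_0)$ and $\psi(t)=\langle q(t),\zeta\rangle$. Choose $0<\sigma_0\le1/2$ such that (5) holds on $(0,\sigma_0]$. On this interval $\psi(t)+\psi(-t)$ has a constant sign, which is reversed when $\zeta$ is changed into $-\zeta$. So we may assume

$$\psi(t)+\psi(-t)\ge t\,\omega(t),\qquad 0<t\le\sigma_0.$$

**a. The scales.** For $m\ge0$, set

$$\sigma_m=10^{-3m}\sigma_0,\qquad\omega_m=\frac{\omega(\sigma_m)}{\omega(\sigma_0)},\qquad\Sigma_m=\sum_{i\le m}\omega_i^2,\qquad\delta_m=\frac{\omega_m}{\Sigma_m}.$$

The sequences $\omega_m$ and $\delta_m$ are nonincreasing, $10^{3m}\omega_m$ is nondecreasing, and $\Sigma_{m+1}\le2\Sigma_m$. Since $(\mathcal D)$ fails, $\Sigma_m\to+\infty$. The Abel–Dini theorem then gives

$$\sum_m\delta_m^2<+\infty,\qquad\sum_m\Sigma_m\delta_m^2=+\infty.\tag{8}$$

Also, $\Sigma_m\le\sum_{i\le m}\omega_i\le2\cdot10^{3m}\omega_m$, so $\delta_m\ge\sigma_m$.

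From now on, $m=\lfloor j/2\rfloor$. Put $s_j=(-1)^j\sigma_m$ and $n_j=\lceil\delta_m/\sigma_m\rceil$. Then $\delta_m\le n_j\sigma_m\le2\delta_m$.

**b. The two polygons.** Take $u\perp\ker A$ and $v\perp\ker B$ with $Au=Bv=\zeta$. Take unit vectors $\hat u\in\ker A$ and $\hat v\in\ker B$.

For the first player, choose $(e_j)$ in $\ker A\cap\hat u^\perp$, and set $c_m=\sqrt{\Sigma_m}$ and

$$d_j'=s_ju-\Big(s_j\|u\|^2+\frac{\psi(s_j)-\psi(-s_j)}2\Big)\hat u,\qquad b_j'=d_j'+A^*q(s_j).$$

For the second player, choose $(e_j)$ in $\ker B\cap\hat v^\perp$, and set $c_m=1$ and

$$d_j'=b_j'=s_j\big(v-\|v\|^2\hat v\big).$$

In both cases these vectors are orthogonal to all the $e_l$, and $\|d_j'\|,\|b_j'\|\le C_0\sigma_m$ for some constant $C_0$. Moreover $d_{2m+1}'=-d_{2m}'$, so $\|X_i'\|\le2C_0\delta_m$ for $i\ge j$. With $K=40C_0$, take

$$\kappa_{2m}=Kc_m\sigma_m,\qquad\kappa_{2m+1}=\kappa_{2m}/10 .$$

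Let us check (6). The first condition follows from $c_{m+1}\le\sqrt2\,c_m$. The last two follow from $\kappa_j\ge K\sigma_m/10$ and $\lambda_j\ge K\delta_m/10$. For the second, note that

$$K^2\sigma_mc_m^2\delta_m\le\kappa_{2m}\lambda_{2m}\le2K^2\sigma_mc_m^2\delta_m\tag{9}$$

and that $c_m^2\delta_m$ is nonincreasing. Thus $\kappa_{2m+2}\lambda_{2m+2}\le2\cdot10^{-3}\kappa_{2m}\lambda_{2m}$, whereas $\kappa_{2m+1}\lambda_{2m+1}=10^{-2}\kappa_{2m}\lambda_{2m}$.

Lemma 2.3 now provides nonnegative Lipschitz convex functions $f_0$ on $\mathcal X$ and $g_0$ on $\mathcal Y$.

**c. The zeros of $f_0$ and $g_0$.** For the first player, $c_m^2\delta_m=\omega_m$. By (7), (9) and $\sigma_{m-1}\omega_{m-1}\le10^6\sigma_m\omega_m$, we have $\ell_j(0)\le C\sigma_m\omega_m$ with $C$ independent of $j$. On the other hand,

$$\langle b_j,u+\hat u\rangle=\frac{\psi(\sigma_m)+\psi(-\sigma_m)}2\ge\frac{\omega(\sigma_0)}2\,\sigma_m\omega_m .$$

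Hence $f_0(R(u+\hat u))=0$ for some large $R$.

For the second player, $\sum\lambda_j^2<+\infty$ by (8), and $X_j'\to0$. So the vertices converge to a point $Y_\infty\in\ker B$, and $g_0(Y_\infty)=0$. Every $b_j$ is orthogonal to $v+\hat v$, so $g_0(Y_\infty+R(v+\hat v))=0$ as well.

**d. Conclusion.** Choose $(x_0,y_0)$ with $Ax_0-By_0=z_0$, and define

$$f(x)=f_0(x-x_0)-\langle\nabla\Phi(z_0),Ax\rangle,\qquad g(y)=g_0(y-y_0)+\langle\nabla\Phi(z_0),By\rangle .$$

With $z=Ax-By$,

$$L(x,y)=f_0(x-x_0)+g_0(y-y_0)+\big(\Phi(z)-\langle\nabla\Phi(z_0),z\rangle\big).$$

At the point $\big(x_0+R(u+\hat u),\ y_0+Y_\infty+R(v+\hat v)\big)$ we have $z=z_0$, and all three terms are minimal. So $L$ has a minimum point.

Starting from $(x_0,y_0)$, let each player make $n_0$ steps equal to his own $d_0$, then $n_1$ steps equal to $d_1$, and so on. During stage $j$,

$$Ax_k-By_k=z_0,\qquad Ax_k-By_{k-1}=z_0+s_j\zeta .$$

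The two inclusions of $(\mathcal A)$ therefore reduce to $-b_j\in\partial f_0(x_k-x_0)$ and $-b_j\in\partial g_0(y_k-y_0)$, each with the corresponding player's $b_j$. They hold by Lemma 2.3.

After stage $2m$, the first player satisfies $\langle x_k-x_0,e_{2m}\rangle\ge\lambda_{2m}\ge K\sqrt{\Sigma_m}\,\delta_m$. By (8), $\|x_k\|\to+\infty$. ∎

### 2.3. Typical examples.

Take $\mathcal X=\mathcal Y=\ell^2$ and $\mathcal Z=\mathbb R$, and let $A$ and $B$ both be the first coordinate. Condition (5) holds with $\omega\equiv1$ and $\zeta=1$ in two common cases:

- the unilateral penalty $\Phi(z)=\frac12(z^+)^2$, at $z_0=0$;
- Huber's function, with $\Phi'(z)=\max(-1,\min(z,1))$, at $z_0=1$.

The same spaces show that Theorem 2.1 is optimal.

**Corollary 2.4.** *Let $\omega$ be a modulus with $\omega(0^+)=0$, and let $\alpha,\nu>0$. The following are equivalent:*

1. *$\omega$ satisfies $(\mathcal D)$.*
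2. *Algorithm $(\mathcal A)$ converges weakly for every solvable variational problem in which $\Phi$ satisfies $(\mathcal E)$ and $\nabla^2\Phi$ has modulus of continuity $\omega$.*

*If they fail, then for every $\varepsilon>0$ there is such a problem with $\mathcal Z=\mathbb R$, $1\le\Phi''\le1+\varepsilon$ and unbounded iterates.*

**Proof.** Theorem 2.1 shows that 1 implies 2. If $(\mathcal D)$ fails, put $\tilde\omega=\min(\varepsilon,\omega)$ and $\Phi''(z)=1+\tilde\omega(z^+)$. Since $\tilde\omega$ is subadditive, $\Phi''$ has modulus $\omega$. By concavity,

$$\Phi'(t)+\Phi'(-t)-2\Phi'(0)=\int_0^t\tilde\omega\ge\tfrac12t\,\tilde\omega(t).$$

Theorem 2.2 applies with the modulus $\tilde\omega/2$. ∎

For instance, if $\omega(t)=|\log t|^{-\gamma}$ near $0$, convergence is guaranteed exactly when $\gamma>1/2$.

## 3. The case of maximal monotone operators.

We say that $(\mathcal A)$ *cycles* if it has a nonconstant periodic sequence for some everywhere defined, single-valued, Lipschitz and strongly monotone operators $S,T$. For such operators, (1) has exactly one solution.

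**Theorem 3.1 (weak coupling).** *Assume $(\mathcal H)$. Suppose that $\operatorname{ran}A\cap\operatorname{ran}B$ is dense in $\mathcal Z$, and that $\ker A$ and $\ker B$ have dimension at least $2$. If $\Phi$ is not quadratic, then $(\mathcal A)$ cycles.*

**Theorem 3.2 (strong coupling).** *Assume $(\mathcal H)$ and $(\mathcal E)$. Suppose that $\mathcal X=\mathcal Y=\mathcal Z$ has dimension at least $3$ and that $A=B=I$. If $\Phi$ is not quadratic, then $(\mathcal A)$ cycles.*

Together with [2], these theorems give a characterization in either setting, for any fixed $\alpha,\nu$: *algorithm $(\mathcal A)$ converges weakly for all solvable systems (1) if and only if $\Phi$ is quadratic.* Theorem 3.1 applies, for example, to two players in $\mathbb R^3$ who interact through one coordinate.

Both proofs use the following observation. If $\Phi$ is not quadratic and $\mathcal Z_0$ is a dense subspace of $\mathcal Z$, then there are $z_0,\zeta\in\mathcal Z_0$ such that

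$$\psi(t)=\langle\nabla\Phi(z_0+t\zeta),\zeta\rangle\quad\text{is not affine.}\tag{10}$$

Otherwise, $\Phi(z+\zeta)-\Phi(z-\zeta)=2\langle\nabla\Phi(z),\zeta\rangle$ for $z,\zeta\in\mathcal Z_0$, hence for all $z,\zeta$. Differentiating in $\zeta$ shows that the continuous map $\nabla\Phi$ preserves midpoints, so it is affine.

### 3.1. From closed curves to periodic sequences.

Write $E(t)=e^{it}$, and $[U]=U(t)-U(t')$ for a function $U$ of time. If $U$ is Lipschitz and $2\pi$-periodic, then $\|[U]\|\le C|[E]|$.

**Proposition 3.3.** *Assume $(\mathcal H)$. Let $X,W:\mathbb R\to\mathcal X$ and $Y:\mathbb R\to\mathcal Y$ be $2\pi$-periodic curves in finite dimensional subspaces, with $X,Y\in C^{1,1}$, $W\in C^1$ and $AX=BY$. Put*

$$a=-A^*\nabla\Phi(AW+B\dot Y)-\alpha\dot X,\qquad b=B^*\nabla\Phi(AW)-\nu\dot Y.$$

*Suppose that, for some $c>0$ and all $t,t'$,*

$$\langle[a],[X]\rangle\ge c|[E]|^2,\qquad\langle[b],[Y]\rangle\ge c|[E]|^2.\tag{11}$$

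*Then $(\mathcal A)$ cycles.*

**Proof.** Let $N$ be a large integer, $h=2\pi/N$ and $t_k=kh$. All estimates below are uniform in $k$ as $N\to\infty$.

Let $m_X,m_Y$ be the means of $\dot X(t_k),\dot Y(t_k)$ over $1\le k\le N$. Both are $o(h)$. Indeed, if $U$ is periodic and absolutely continuous with zero integral, its sample mean has norm at most $h\|\dot U\|_{L^1}$. That mean vanishes for large $N$ when $U$ is a trigonometric polynomial, and such polynomials are dense for the $W^{1,1}$ norm.

Define $N$-periodic sequences by $x_0=W(0)$, $y_0=0$ and

$$x_k-x_{k-1}=\dot X(t_k)-m_X+W(t_k)-W(t_{k-1}),\qquad y_k-y_{k-1}=\dot Y(t_k)-m_Y.$$

Since $AX=BY$,

$$Ax_k-By_k=AW(t_k),\qquad Ax_k-By_{k-1}=AW(t_k)+B\dot Y(t_k)+o(h).$$

These sequences are generated by $(\mathcal A)$ as soon as $S(x_k)=a_k$ and $T(y_k)=b_k$, where

$$\begin{aligned}a_k&:=-A^*\nabla\Phi(Ax_k-By_{k-1})-\alpha(x_k-x_{k-1})=a(t_k)-\alpha h\dot W(t_k)+o(h),\\ b_k&:=B^*\nabla\Phi(Ax_k-By_k)-\nu(y_k-y_{k-1})=b(t_k)+o(h).\end{aligned}$$

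The $N$-periodic sequences $a_k-a(t_k)$ and $hx_k-X(t_k)$ have increments $o(h)$. Between any two indices $k$ and $l$, they therefore vary by $o(1)|E(t_k)-E(t_l)|$. As $a$ and $X$ are Lipschitz, (11) gives

$$h\langle a_k-a_l,x_k-x_l\rangle\ge(c-o(1))\,|E(t_k)-E(t_l)|^2 .$$

The same holds for $(y_k,b_k)$. Fix $N$ so large that these products are positive whenever $k\not\equiv l \pmod N$. In particular, the sequence is not constant.

Put $a_k'=a_k-\varepsilon x_k$. For small $\varepsilon>0$, the finitely many pairs $(a_k',\,x_k-\varepsilon a_k')$ form a monotone set. Extend it to a maximal monotone operator $M$. By Minty's theorem,

$$S=\varepsilon I+(M+\varepsilon I)^{-1}$$

is everywhere defined, Lipschitz and strongly monotone, and $S(x_k)=a_k$. The operator $T$ is built in the same way. ∎

### 3.2. Weak coupling.

The first lemma chooses the gap between the players so that the coupling does positive work on both of them over a period.

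**Lemma 3.4.** *If $\psi:\mathbb R\to\mathbb R$ is continuous and not affine, there is a smooth $2\pi$-periodic function $w$ such that*

$$\int_{-\pi}^{\pi}\psi(w(t)+\cos t)\sin t\,dt<0<\int_{-\pi}^{\pi}\psi(w(t))\sin t\,dt.$$

**Proof.** By dominated convergence, it is enough to find a step function $w$. Write $w(t)=w_\pm(\cos t)$ for $\pm t\in(0,\pi)$. The pair of integrals is then

$$\int_{-1}^1V(\rho,w_+(\rho),w_-(\rho))\,d\rho,\qquad V(\rho,p,q)=\big(\psi(p+\rho)-\psi(q+\rho),\ \psi(p)-\psi(q)\big).$$

Since $\psi$ is not affine, $p\mapsto\psi(p+\rho_0)-\psi(p)$ is nonconstant for some $\rho_0\in(0,1)$. So there are $p,q$ for which the first component of $V(\rho_0,p,q)$ is smaller than the second.

The vectors $V(0,p',q')$ include both positive and negative multiples of $(1,1)$. Hence there are $\lambda\ge0$, $\gamma>0$ and $p',q'$ with

$$V(\rho_0,p,q)+\lambda V(0,p',q')=(-\gamma,\gamma).$$

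Let $(w_+,w_-)$ equal $(p,q)$ on $(\rho_0,\rho_0+\varepsilon)$, $(p',q')$ on $(-\lambda\varepsilon,0)$, and $(0,0)$ elsewhere. The pair of integrals is $\varepsilon(-\gamma,\gamma)+o(\varepsilon)$. ∎

The second lemma uses two uncoupled coordinates as a flywheel, which turns an inequality in the mean into a pointwise one. We view $\mathbb C$ as a Euclidean plane.

**Lemma 3.5.** *Let $\alpha>0$. Let $P$ be real, Lipschitz and $2\pi$-periodic, with $\int_{-\pi}^\pi P(t)\sin t\,dt>0$. Then there are $c>0$ and a $2\pi$-periodic $C^{1,1}$ curve $\xi:\mathbb R\to\mathbb C$ such that, for all $t,t'$,*

$$[P][\sin]-\alpha\langle[\dot\xi],[\xi]\rangle\ge c|[E]|^2.$$

**Proof.** Let $\gamma=\frac1{2\pi}\int_{-\pi}^\pi iP(t)e^{-it}dt$. By hypothesis, $\operatorname{Re}\gamma>0$. The function

$$\chi(t)=\frac{e^{it}}\alpha\int_0^t\big(iP(s)e^{-is}-\gamma\big)\,ds$$

is periodic and $C^{1,1}$, and $\alpha(\dot\chi-i\chi)=iP-\gamma E$. For $\rho>0$, take $\xi=\rho E+\chi/\rho$. Since $\langle i[E],[E]\rangle=0$,

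$$\langle[\dot\xi],[\xi]\rangle=\langle[\dot\chi-i\chi],[E]\rangle+\rho^{-2}\langle[\dot\chi],[\chi]\rangle .$$

Also, $[P][\sin]=\langle[iP],[E]\rangle$. Therefore

$$[P][\sin]-\alpha\langle[\dot\xi],[\xi]\rangle=\operatorname{Re}\gamma\,|[E]|^2-\alpha\rho^{-2}\langle[\dot\chi],[\chi]\rangle\ge(\operatorname{Re}\gamma-C\rho^{-2})|[E]|^2 .$$

It suffices to take $\rho$ large. ∎

**Proof of Theorem 3.1.** Take $z_0,\zeta\in\operatorname{ran}A\cap\operatorname{ran}B$ and $\psi$ as in (10), and let $w$ be given by Lemma 3.4. Write $z_0=Ax^0$ and $\zeta=Au=Bv$, with $u\perp\ker A$ and $v\perp\ker B$. The functions

$$P_1=-\psi(w+\cos)-\alpha\|u\|^2\cos,\qquad P_2=\psi(w)-\nu\|v\|^2\cos$$

satisfy the hypothesis of Lemma 3.5. Let $\xi_1,\xi_2$ be the curves it gives for $(P_1,\alpha)$ and $(P_2,\nu)$. Place them isometrically in planes of $\ker A$ and $\ker B$, respectively. Set

$$X(t)=(\sin t)u+\xi_1(t),\qquad Y(t)=(\sin t)v+\xi_2(t),\qquad W(t)=x^0+w(t)u .$$

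Then $AX=BY=(\sin t)\zeta$, and

$$\langle[a],[X]\rangle=[P_1][\sin]-\alpha\langle[\dot\xi_1],[\xi_1]\rangle,\qquad\langle[b],[Y]\rangle=[P_2][\sin]-\nu\langle[\dot\xi_2],[\xi_2]\rangle .$$

So (11) holds, and Proposition 3.3 applies. ∎

### 3.3. Strong coupling.

Here there are no uncoupled coordinates. The two players will turn together in a plane, while forces normal to that plane modulate the metric. This is a form of the classical parametric resonance.

**Proof of Theorem 3.2.** By (10), $\Phi$ is not quadratic on some three dimensional subspace. We shall take $X=Y$ and $W$ in that subspace. Then (11) involves only the restriction of $\Phi$ to it, so we may assume that the space is $\mathbb R^3$.

By $(\mathcal E)$, $\nabla\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^3$. Call its inverse $\Psi$, and put

$$M(p)=(\alpha+\nu)I+\nabla^2\Phi(\Psi(p)).$$

**a. Choice of a plane.** We claim that there are $p_0\ne p_1$ such that the quadratic forms $M(p_0)$ and $M(p_1)$ are not proportional on $\Pi=(p_1-p_0)^\perp$.

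Suppose not, and fix a unit vector $n$. By $(\mathcal E)$, $M(jn)$ tends to a positive definite $M_\infty$ along a subsequence of integers $j\to+\infty$. For each $p$, the planes $(jn-p)^\perp$ tend to $n^\perp$, so $M(p)$ is proportional to $M_\infty$ on $n^\perp$. Thus any two of the forms $M(p)$ are proportional on every plane, and hence on $\mathbb R^3$.

In suitable linear coordinates, $\Theta=\Phi+\frac{\alpha+\nu}2\|\cdot\|^2$ therefore has Hessian $\lambda(z)I$. Each $\partial_i\Theta$ then depends on $z_i$ alone, and so does $\lambda=\partial_i^2\Theta$. As this holds for every $i$, $\lambda$ is constant. So $\Phi$ is quadratic, a contradiction.

**b. Velocity as a function of the force.** Let $P$ be the orthogonal projection onto $\Pi$, and put $p_\tau=(1-\tau)p_0+\tau p_1$. The vector $\bar p=Pp_\tau$ does not depend on $\tau$. Let $M_\tau=PM(p_\tau)|_\Pi$. For $F,s\in\Pi$, consider the equation

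$$P\nabla\Phi\big(\Psi(p_\tau+F+\nu s)+s\big)+\alpha s+F=\bar p.\tag{12}$$

It holds at $F=s=0$. There, the derivatives of the left side in $s$ and $F$ are $M_\tau$ and $2I$. The implicit function theorem gives a $C^1$ solution for small $F$, with

$$s(\tau,F)=-2M_\tau^{-1}F+o(\|F\|)\quad\text{uniformly in }\tau\in[0,1].$$

**c. A closed orbit.** Let $J$ be the rotation by $\pi/2$ in $\Pi$, and use polar coordinates $X=r\,n(\theta)$. For $\varepsilon\ge0$ and a smooth $2\pi$-periodic function $\tau(\cdot)$ with values in $[0,1]$, consider

$$\dot X=s\big(\tau(\theta),(\varepsilon I-J)X\big).\tag{13}$$

For small $\varepsilon$ and $r$ we have $\dot\theta>0$. Moreover, uniformly as $r\to0$,

$$\frac{d\log r}{d\theta}=R(\theta,\tau(\theta),\varepsilon)+o(1),\qquad R(\theta,\tau,\varepsilon)=\frac{\langle M_\tau^{-1}(J-\varepsilon I)n,n\rangle}{\langle M_\tau^{-1}(J-\varepsilon I)n,Jn\rangle}.$$

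A computation in the basis $(n,Jn)$ gives

$$R(\theta,\tau,0)=-\tfrac12\partial_\theta\log\langle M_\tau n,n\rangle,\qquad\partial_\varepsilon R=-\frac{\det M_\tau^{-1}}{\langle M_\tau^{-1}(J-\varepsilon I)n,Jn\rangle^2}<0.$$

So $R(\cdot,0,0)$ and $R(\cdot,1,0)$ both have zero mean, and they are different functions by **a**. Their maximum therefore has positive mean. Smoothing the indicator of the set where the second is larger, we find $\tau^*$ with values in $[0,1]$ such that $\int_0^{2\pi}R(\theta,\tau^*(\theta),0)\,d\theta>0$. Fix $\varepsilon>0$ so small that

$$\int_0^{2\pi}R(\theta,\tau^*(\theta),\varepsilon)\,d\theta>0>\int_0^{2\pi}R(\theta,0,\varepsilon)\,d\theta .$$

Solve (13) with $\tau=\kappa\tau^*$, where $\kappa\in[0,1]$, starting from $r_0n(0)$. If $r_0>0$ is small enough, the solution makes a full turn for every $\kappa$, with $r$ comparable to $r_0$ throughout. The final radius depends continuously on $\kappa$. It is smaller than $r_0$ for $\kappa=0$ and larger than $r_0$ for $\kappa=1$. For some $\kappa$, the solution is therefore a simple closed $C^2$ curve with nonvanishing velocity.

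**d. Conclusion.** Along this curve, put

$$Y=X,\qquad F=(\varepsilon I-J)X,\qquad W=\Psi(p_{\tau(\theta)}+F+\nu\dot X).$$

Then $W$ is $C^1$. By (12), the functions $a,b$ of Proposition 3.3 satisfy $Pa=F-\bar p$ and $Pb=F+\bar p$. Hence

$$\langle[a],[X]\rangle=\langle[b],[Y]\rangle=\varepsilon\|[X]\|^2 .$$

If the least period is $2\pi\beta$, replace $X=Y$ by $X(\beta t)/\beta$ and $W$ by $W(\beta t)$. This only reparametrizes $a$ and $b$, and divides the two products by $\beta$. A regular simple closed $C^1$ curve of least period $2\pi$ satisfies $\|[X]\|\ge c'|[E]|$ for some $c'>0$. So (11) holds, and Proposition 3.3 applies. ∎

**Comments.**

- Some restriction on the dimension is necessary. For the strong coupling on $\mathbb R$, a comparison argument shows that one step of $(\mathcal A)$ is nonexpansive for the maximum norm. Also, $S$ and $T$ are subdifferentials, so the increments tend to $0$ when (1) is solvable. The sequence is then bounded, its cluster points are fixed points, and it converges for every $\Phi$ in $(\mathcal H)$. We do not know what happens in dimension two.
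- The proofs use directions in which both players can move without changing $Ax-By$. They do not apply to couplings without such translations, for example the relative entropy considered in [5].

## 4. Application to domain decomposition.

Consider the framework of [2, Section 5]. For definiteness, let $\Omega_1,\Omega_2$ be two boxes in $\mathbb R^d$, $d\ge2$, with a common face $\Gamma$. The spaces $\mathcal X,\mathcal Y$ consist of the $H^1$ functions vanishing on the outer boundary, and $A,B$ are the traces into $\mathcal Z=L^2(\Gamma)$. A nonlinear transmission law corresponds to

$$\Phi(z)=\int_\Gamma\varphi(z),\qquad\varphi\text{ convex},\quad\varphi'\text{ Lipschitz}.$$

Both ranges contain $C_c^\infty(\Gamma)$, and the kernels contain $H_0^1(\Omega_i)$. By Theorem 3.1, the alternating method converges for all solvable systems with maximal monotone subdomain operators exactly when $\varphi'$ is affine.

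Suppose next that $\varphi'$ has distinct one-sided derivatives $\varphi_\pm''$ at some point $t_0$, as in penalized unilateral contact. Take $\zeta,z_0\in C_c^\infty(\Gamma)$ with $\zeta\ge0$, $\zeta\ne0$ and $z_0=t_0$ on the support of $\zeta$. The left side of (5) equals

$$t\,|\varphi_+''-\varphi_-''|\int_\Gamma\zeta^2+o(t).$$

Theorem 2.2 applies with a constant modulus. So the iterates can be unbounded even for a solvable problem with convex subdomain energies.

The operators and energies in these examples are abstract, and we do not claim that they come from differential equations. They show that a convergence theorem for such transmission laws must assume more about the subproblems than monotonicity or convexity, however large the costs to move are.
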